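\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Construction}[Lemma]{Construction}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Dichotomy for Distributed Admission Control in Wireless Networks with a Forbidden Interference Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In distance-$d$ admission control, each link of a wireless network sees the conflict graph and the bandwidth demands within distance $d$, and the links must together certify that all demands can be scheduled. Under primary interference, the factor lost against a centralized scheduler is known to tend to $1$ as $d$ grows. The present work decides whether this happens for every class of conflict graphs defined by one forbidden induced subgraph $H$, with no restriction on local computation. Let $S_{i,j,k}$ be the claw with legs of lengths $i,j,k$. The factor tends to $1$ if and only if every component of $H$ is a path or some $S_{1,j,k}$. It then equals $1$ for large $d$ if all components are paths, and is $1+\Theta(1/d)$ if not. For every other $H$ it stays bounded away from $1$. The proof rests on a structure theorem: an $S_{1,t,t}$-free graph with no homogeneous set and no clique cutset is claw-free as soon as some hole has two vertices at distance at least $8t+56$. It is also shown that independent sets which cannot be improved within a ball of radius $d$ have asymptotically maximum weight if and only if every component of $H$ is a path or some $S_{i,j,k}$. Thus, on $S_{2,2,2}$-free conflict graphs, local improvement yields nearly optimal transmission sets, while local admission control loses a factor of at least $36/35$ at every radius.
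\end{abstract}

\noindent\textbf{Index terms} --- wireless networks, distributed algorithms, admission control, conflict graph, fractional chromatic number, forbidden induced subgraphs, claw-free graphs

\tableofcontents

\section{Introduction}

A wireless network that promises a minimum bandwidth to its links must check, before accepting a request, that the promises can all be kept. Links that interfere cannot transmit together, so the answer depends in principle on the whole network. A distributed protocol sees only a neighborhood of each link. It must keep a safety margin against obstructions that it cannot see, and this margin is wasted capacity.

Ganesan~\cite{Gan20} measured the margin for primary interference, where two links conflict when they share a node. If each node sees $d$ hops, the loss is a factor of $(2d+3)/(2d+2)$. So any desired efficiency is reached at a radius that does not depend on the size or density of the network. He asked for the limits of $d$-hop information in general, and proposed the extension to other interference models as an open direction.

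The first question about another model is whether a larger radius removes the loss at all. The standard guarantee for arbitrary conflict graphs comes from a forbidden pattern: if no link interferes with $\sigma+1$ mutually compatible links, then the row constraints lose a factor of at most $\sigma$~\cite{CKLS,Gan14}. The present paper allows the forbidden pattern to be an arbitrary graph, and determines exactly which patterns make the loss vanish.

\subsection{Model and Problem Formulation}

Let $G$ be a finite simple graph, the \emph{conflict graph}. Its vertices are links, and adjacent links cannot be active together. A demand vector $\tau\ge0$ specifies how long each link must be active. A \emph{schedule} assigns durations to independent sets, and $T^*(G,\tau)$ is the least total duration of a schedule that meets $\tau$. This is the weighted fractional chromatic number. The demand is \emph{feasible} if $T^*(G,\tau)\le1$, or equivalently if some random independent set contains each vertex $v$ with probability exactly $\tau(v)$. For weights $w\ge0$, let $\alpha(G,w)$ be the maximum weight of an independent set. By linear programming duality,
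\begin{equation}\label{eq:dual}
T^*(G,\tau)\le\rho\quad\Longleftrightarrow\quad w\cdot\tau\le\rho\,\alpha(G,w)\ \text{ for all }w\ge0 .
\end{equation}

Distances are measured in the conflict graph unless stated otherwise. Let $B_d(v)$ be the ball of radius $d\ge1$ about $v$. The local estimate of $T^*$ is
\[
T_d^*(G,\tau)=\max_v T^*(G[B_d(v)],\tau).
\]
A graph is \emph{$H$-free} if it has no induced subgraph isomorphic to $H$. For a graph $H$ with at least two vertices, define
\[
\beta_d(H)=\sup\left\{\frac{T^*(G,\tau)}{T_d^*(G,\tau)}:\ G\text{ is $H$-free},\ \tau\ne0\right\}.
\]

This quantity describes more than one algorithm. A \emph{distance-$d$ rule} makes each link $v$ accept or reject as a function of its name, the labeled graph $G[B_d(v)]$, and the demands in that graph. The rule is \emph{correct} if $\tau$ is feasible whenever all links accept. It has \emph{factor} $\rho$ if all links accept $\tau/\rho$ whenever $\tau$ is feasible.

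\begin{Proposition}\label{prop:rule}
On $H$-free conflict graphs, every correct distance-$d$ rule has factor at least $\beta_d(H)$. If $\beta_d(H)$ is finite, this factor is attained by the rule in which $v$ accepts when $T^*(G[B_d(v)],\tau)\le1/\beta_d(H)$.
\end{Proposition}

\begin{proof}
The second assertion follows from the definitions. For the first, take a correct rule of factor $\rho$, and let $T_d^*(G,\tau)=1$. Each graph $G[B_d(v)]$ is itself an $H$-free instance with feasible demands, and $v$ has the same view in it as in $G$. Hence every $v$ accepts $\tau/\rho$ in $G$, and $T^*(G,\tau)\le\rho$.
\end{proof}

For $1\le i\le j\le k$, the \emph{subdivided claw} $S_{i,j,k}$ consists of three paths of lengths $i,j,k$ that share one end, the \emph{center}. Thus $S_{1,1,1}=K_{1,3}$ is the claw, and $S_{1,j,k}$ is a path with one pendant vertex attached to its interior. The disjoint union of $m$ copies of $S$ is denoted by $mS$.

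\subsection{Summary of Results}

The main result is the following classification.

\begin{Theorem}\label{thm:main}
Let $H$ be a graph with $n\ge2$ vertices.
\begin{enumerate}
\item[(a)] If every component of $H$ is a path, then $\beta_d(H)=1$ for all $d\ge2n$.
\item[(b)] If every component of $H$ is a path or some $S_{1,j,k}$, and not all are paths, then there is a constant $c_H$ such that, for all sufficiently large $d$,
\[
1+\frac1{2d+2}\le\beta_d(H)\le1+\frac{c_H}{d}.
\]
If $H$ is connected, one can take $c_H=27$.
\item[(c)] In all other cases, $\beta_d(H)\ge1+1/(39n+12)$ for every $d$. If $H$ contains $S_{2,2,2}$ as an induced subgraph, then $\beta_d(H)\ge36/35$, and if $H$ contains a cycle, then $\beta_d(H)=\infty$.
\end{enumerate}
\end{Theorem}

Conflict graphs of primary interference are claw-free, so part (b) extends the $1+O(1/d)$ guarantee of~\cite{Gan20} to much larger classes. These classes contain conflict graphs with arbitrarily large induced stars, on which the row constraints have no bounded guarantee. Part (c) shows that no other single forbidden pattern suffices.

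Two further results are obtained.
\begin{enumerate}
\item \emph{A structure theorem.} After decomposition along clique cutsets and homogeneous sets, every piece of an $S_{1,t,t}$-free graph is claw-free or has only holes of bounded diameter (Theorem~\ref{thm:structure}).
\item \emph{A different boundary for scheduling.} For the choice of a maximum weight set of transmissions, improvements within balls are asymptotically optimal exactly when every component of $H$ is a path or an arbitrary subdivided claw (Theorem~\ref{thm:sched}). Admission control thus needs a strictly stronger hypothesis.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:upper} proves the upper bounds in Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves the lower bounds. Scheduling is treated in Section~\ref{sec:sched}, and Section~\ref{sec:conclusion} lists open problems.

\section{Related Work}\label{sec:related}

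The closest result is the theorem of Ganesan~\cite{Gan20} recalled below as Theorem~\ref{thm:primary}. It builds on Edmonds' matching polytope theorem~\cite{Edm} and on the work of Gerke and McDiarmid on imperfection~\cite{GM}. The radius-one algorithm for $2$-hop interference is analyzed in~\cite{Gan2hop}, where its loss is shown to be unbounded. On the scheduling side, Sanghavi, Bui and Srikant~\cite{SBS} use short augmentations to approach optimal throughput under primary interference.

Forbidden induced subgraphs have been studied extensively for the maximum weight independent set problem. That problem is NP-hard on $H$-free graphs unless every component of $H$ is a path or a subdivided claw~\cite{Ale}, and it has a quasi-polynomial algorithm in the remaining cases~\cite{GLMPPR}. One might expect the same boundary for admission control. Theorem~\ref{thm:main} shows that the boundary is different.

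Several known ideas are used in the proofs. Deleting distance layers is Baker's technique~\cite{Bak}. Its use on graphs without long holes follows the layering arguments of Chepoi and Dragan~\cite{CD}. The reductions along clique cutsets and homogeneous sets go back to Chv\'atal~\cite{Chv}. Claw-free graphs were decomposed into strips by Chudnovsky and Seymour~\cite{CS}. The version used here is due to Faenza, Oriolo and Stauffer~\cite{FOS}, who also replace strips by matching gadgets. The gadgets below are designed in addition to preserve distances. The search for holes in the absence of clique cutsets is related to a theorem of Bruhn and Saito for claw-free graphs~\cite{BS}. Comparing a tree with a graph of large girth is a standard way to limit local algorithms; see~\cite{FHKS} for max-min linear programs.

\section{Nearly Optimal Admission Control}\label{sec:upper}

\subsection{Preliminaries}

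A \emph{hole} is an induced cycle of length at least $4$. A \emph{clique cutset} is a clique, possibly empty, whose deletion leaves a disconnected graph. A \emph{homogeneous set} is a set $M$ with $2\le|M|<|V(G)|$ such that each vertex outside $M$ is adjacent to all of $M$ or to none of $M$. Two disjoint sets are \emph{anticomplete} if no edge joins them. The \emph{$j$th layer} from a set $A$ consists of the vertices at distance exactly $j$ from $A$.

The argument $\tau$ is omitted when it is clear. Passing to an induced subgraph does not increase $T_d^*$. If all vertices of $W$ are within distance $d$ of each other in $G$, then $T^*(G[W])\le T_d^*(G)$.

\begin{Lemma}\label{lem:shift}
If $X_0,\dots,X_k$ are disjoint vertex sets and $k\ge1$, then
\[
T^*(G)\le(1+1/k)\max_iT^*(G-X_i).
\]
\end{Lemma}

\begin{proof}
Run optimal schedules of the $k+1$ graphs $G-X_i$ one after another. Each link receives at least $k$ times its demand. Divide all durations by $k$.
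\end{proof}

\begin{Lemma}\label{lem:reduce}
Let $d\ge2$, and suppose that $G$ has a clique cutset or a homogeneous set. For each $\tau$ there are a proper induced subgraph $G'$ and demands $\tau'$ with $T^*(G',\tau')=T^*(G,\tau)$ and $T_d^*(G',\tau')\le T_d^*(G,\tau)$.
\end{Lemma}

\begin{proof}
Suppose $G$ is the union of proper induced subgraphs $G_1,G_2$ that meet in a clique $K$. Scale $\tau$ so that $\max_iT^*(G_i)=1$, and take random independent sets $S_i$ of $G_i$ with marginals $\tau$. The sets $S_i\cap K$ have at most one element, so they have the same distribution. Couple them to be equal. Then $S_1\cup S_2$ is independent, whence $T^*(G)=\max_iT^*(G_i)$.

Otherwise $G$ is connected and has a homogeneous set $M$. Keep one vertex $x$ of $M$, and give it demand $T^*(G[M],\tau)$. This preserves $T^*$, since the time during which $x$ is active corresponds to the time during which some link of $M$ is active. The same holds in any induced subgraph containing $M$. The vertices of $M$ have a common neighbor. So if a ball of radius $d\ge2$ in $G'$ contains $x$, the ball with the same center in $G$ contains it together with all of $M$. The inequality for $T_d^*$ follows.
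\end{proof}

The \emph{width} of a hole is the largest distance in $G$ between two of its vertices.

\begin{Lemma}\label{lem:narrow}
Let $G$ be connected, and suppose all its holes have width less than $L$, where $L\ge2$. If $k\ge1$ and $d\ge2(k+L)$, then $T^*(G)\le(1+1/k)T_d^*(G)$.
\end{Lemma}

\begin{proof}
Take the layers from a root, and let $X_i$ be the union of those with index congruent to $i$ modulo $k+1$. By Lemma~\ref{lem:shift}, it suffices to bound by $2(k+L)$ the distance between vertices $u,v$ of a connected subgraph lying in layers $a,\dots,a+k-1$. This is clear if $a<L$, so let $b=a-L+1\ge1$.

Follow shortest paths from $u$ and $v$ to the root, and let $P_u,P_v$ be their parts in layers $b,\dots,a-1$. Suppose these parts are disjoint and anticomplete. Join their ends in layer $a-1$ by a shortest path with interior in layers $\ge a$. Join their ends in layer $b$ by a shortest path with interior in layers $<b$. This gives a hole of width at least $a-(b-1)=L$, a contradiction. So $P_u$ and $P_v$ meet or are joined by an edge, and $\dist(u,v)\le2(k+L-2)+1$.
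\end{proof}

\subsection{The Structure of \texorpdfstring{$S_{1,t,t}$}{S(1,t,t)}-Free Conflict Graphs}

\begin{Theorem}\label{thm:structure}
Let $t\ge1$, and let $G$ be an $S_{1,t,t}$-free graph with no homogeneous set and no clique cutset. If $G$ has a hole of width at least $8t+56$, then $G$ is claw-free.
\end{Theorem}

The plan is to show that a vertex on a wide hole cannot be the center of a claw, and that a wide hole can be moved through any vertex. In this subsection $G$ satisfies the hypotheses of the theorem. The lemmas apply to any hole $C$ and any vertex $h$ of $C$, called the \emph{anchor}.

Write $C-h=p_1p_2\cdots p_n$, and let $N_C(v)$ be the set of neighbors on $C$ of a vertex $v\notin C$. A vertex of $N_C(v)$ is \emph{isolated} if neither of its neighbors along $C$ is in $N_C(v)$. Suppose $v$ is not adjacent to $h$, and its first and last neighbors $p_f,p_l$ satisfy $l\ge f+2$. Then
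\[
C^v=h\,p_1\cdots p_f\,v\,p_l\cdots p_n\,h
\]
is again a hole through $h$. The forbidden subgraph enters only through the following fact:
\begin{equation}\label{eq:one}
\text{if $v\notin C$ and $\dist(v,h)\ge t+2$, then $|N_C(v)|\ne1$.}
\end{equation}
Indeed, a unique neighbor would have at least $t$ vertices on each side in $C-h$, and would be the center of an induced $S_{1,t,t}$.

\begin{Lemma}\label{lem:attach}
If $v\notin C$ and $\dist(v,h)\ge t+7$, then $N_C(v)$ is empty or is the union of two edges of $C$, possibly equal. In particular, $v$ has no isolated neighbor on $C$.
\end{Lemma}

\begin{proof}
A weaker statement is proved first, for every hole $C$ through $h$:
\begin{quote}
$(*)$ If $v\notin C$ and $\dist(v,h)\ge t+4$, then $N_C(v)$ is empty, a union of two edges, or of the form $\{p_i,p_{i+2}\}$.
\end{quote}
Let $p_f,p_l$ be the first and last neighbors of $v$. By~\eqref{eq:one}, $l>f$, and $(*)$ is clear if $l\le f+2$. Let $l\ge f+3$, and apply~\eqref{eq:one} to $C^v$. The vertex $p_{f+1}$ is adjacent to $p_f$, so it must also be adjacent to $v$. The same holds for $p_{l-1}$. A vertex $p_j$ with $f+1<j<l-1$ has no neighbor on $C^v-v$, so it is not adjacent to $v$. This proves $(*)$.

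Now suppose $\dist(v,h)\ge t+7$ and $N_C(v)=\{p_i,p_{i+2}\}$. Let $R=C-p_{i+1}$, and let $Y$ be the set of vertices outside $R$ whose neighbors in $R$ are exactly $p_i,p_{i+2}$. Each $y\in Y$ forms with $R$ a hole $C_y$ through $h$. Let $M$ be the component of the complement of $G[Y]$ that contains the nonadjacent vertices $v$ and $p_{i+1}$.

Since $M$ is not homogeneous, some $x\notin M$ has both a neighbor and a non-neighbor in $M$. As the complement of $G[M]$ is connected, there are nonadjacent $a,b\in M$ such that $x$ is adjacent to $a$ but not to $b$. Clearly $x\notin Y\cup R$. Also $\dist(x,v)\le3$, so $(*)$ applies to $x$. Let $Z$ be the set of neighbors of $x$ in $R$. Applying~\eqref{eq:one} to $C_a$ and $C_b$ gives $|Z|\ge2$.

Suppose $Z$ lies on one side of $p_{i+1}$, say after it. Its last vertex $p_l$ has $l\ge i+3$. Then $b$ has exactly one neighbor on the hole $h\cdots p_i\,a\,x\,p_l\cdots h$, contrary to~\eqref{eq:one}. So $Z$ has vertices on both sides. Since $x\notin Y$, statement $(*)$ for $C_b$ shows that $Z$ consists of one edge on each side. Then $x$ has five neighbors on $C_a$, contrary to $(*)$.
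\end{proof}

\begin{Lemma}\label{lem:edge}
Suppose $\dist(p_i,h)\ge2t+13$, and let $Y=\{y\notin C:N_C(y)=\{p_i,p_{i+1}\}\}$. Then $Y$ is a clique, and every vertex of $Y$ lies on a hole through $h$.
\end{Lemma}

\begin{proof}
Assume $Y\ne\emptyset$. If $Y$ is not a clique, let $Y_0$ be the set of its vertices that have a non-neighbor in $Y$. If $Y$ is a clique, let $Y_0$ consist of one arbitrary vertex of $Y$. In both cases, each vertex of $Y\setminus Y_0$ is adjacent to all other vertices of $Y$.

Call a hole through $h$ \emph{useful} if it contains exactly one vertex $a$ of $Y$, where $a\in Y_0$, and every other vertex of $Y$ that is not adjacent to $a$ has an isolated neighbor on it. It suffices to find a useful hole. For then Lemma~\ref{lem:attach} shows that $a$ has no non-neighbor in $Y$, so $Y$ is a clique and $a$ is the chosen vertex. Suppose there is no useful hole.

Let $W$ be the set of vertices outside $C$ with no neighbor on $C$. Let $D$ be a component of $G[Y_0\cup W]$ that meets $Y_0$, and let $K$ be the set of vertices outside $D$ with a neighbor in $D$. Then $K\cap C=\{p_i,p_{i+1}\}$ and $K\cap(Y_0\cup W)=\emptyset$. The set $K$ separates $D$ from $h$, so it is not a clique.

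Consider $x\in K\setminus(C\cup Y)$. Let $Q$ be a shortest path in $G[D\cup\{x\}]$ from $x$ to $Y_0$, ending at $a$. Its interior lies in $W$. The vertex $x$ is at distance at least $t+7$ from some $g\in\{h,p_i\}$. By Lemma~\ref{lem:attach} with anchor $g$, the set $N_C(x)$ is a union of two edges.

Suppose $N_C(x)$ is a single edge, necessarily different from $p_ip_{i+1}$. Deleting these two edges from $C$ leaves two paths. The one containing $h$ forms a hole with $Q$. On this hole, either $p_{i-1},p_i,a$ or $a,p_{i+1},p_{i+2}$ are consecutive, so the hole is useful.

Hence $x$ has two nonadjacent neighbors on $C$. If $Q$ had an interior vertex, the one next to $x$ would have exactly one neighbor on the hole $C^x$ formed with anchor $g$, contrary to~\eqref{eq:one}. So $x$ is adjacent to $a$, and $\dist(x,h)\ge2t+11$. From now on the anchor is $h$. Let $p_f,p_l$ be the first and last neighbors of $x$, so that $l\ge f+2$.

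If $f\ge i+1$, then $h\cdots p_i\,a\,x\,p_l\cdots h$ is a useful hole. The case $l\le i$ is symmetric. Thus $f\le i<l$. Since $x$ is not an isolated neighbor of $a$ on $C^x$, either $f=i$ or $l=i+1$. Call $x$ a \emph{right} vertex in the first case and a \emph{left} vertex in the second. In both cases $x$ is adjacent to $p_i$ and $p_{i+1}$, because $N_C(x)$ is a union of edges.

Let $x$ be a right vertex, and let $z$ be another right vertex or a vertex of $Y$. Then $z$ is adjacent to $p_i$ but not to $p_{i-1}$. By Lemma~\ref{lem:attach} for $C^x$, it is adjacent to $x$. Symmetrically, each left vertex is adjacent to all other left vertices and to all of $Y$. A nonadjacent pair in $K$ must therefore consist of a left vertex $x'$ and a right vertex $x$. Let $p_f$ be the first neighbor of $x'$, let $p_l$ be the last neighbor of $x$, and let $a\in Y_0$. Then $f<i$, $l>i+1$, and
\[
h\cdots p_f\,x'\,a\,x\,p_l\cdots h
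\]
is a hole. Any other vertex of $Y$ not adjacent to $a$ has exactly the neighbors $x',x$ on it. So the hole is useful, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:noclaw}
If $\dist(p_i,h)\ge2t+14$, then $p_i$ is not the center of an induced claw.
\end{Lemma}

\begin{proof}
Let $N(v)$ and $N[v]$ denote the open and closed neighborhoods of $v$. It is shown first that
\begin{equation}\label{eq:side}
\text{if $\dist(p_j,h)\ge2t+13$, then $N(p_j)\setminus N[p_{j-1}]$ and $N(p_j)\setminus N[p_{j+1}]$ are cliques.}
\end{equation}
By symmetry, consider nonadjacent $a,b$ in the first set. By Lemma~\ref{lem:attach}, every vertex of that set other than $p_{j+1}$ is adjacent to $p_{j+1}$. So $a,b\notin C$, and both are adjacent to $p_j$ and $p_{j+1}$. If $a$ has a neighbor after $p_{j+1}$, then its first neighbor is $p_j$ by Lemma~\ref{lem:attach}, and $p_j$ is an isolated neighbor of $b$ on $C^a$. Hence neither $a$ nor $b$ has a neighbor after $p_{j+1}$. If $a$ has a neighbor before $p_j$, then $p_{j+1}$ is an isolated neighbor of $b$ on $C^a$. Hence $N_C(a)=N_C(b)=\{p_j,p_{j+1}\}$, contrary to Lemma~\ref{lem:edge}. This proves~\eqref{eq:side}.

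Suppose $p_i$ is the center of a claw. By~\eqref{eq:side} at $p_i$, no leaf is on $C$, and $p_{i+1}$ is adjacent to at least two leaves. By~\eqref{eq:side} at $p_{i+1}$, one of these two, say $b$, is adjacent to $p_{i+2}$. Lemma~\ref{lem:attach} now gives $N_C(b)\subseteq\{p_{i-1},\dots,p_{i+3}\}$. Symmetrically, some leaf $a$ is adjacent to $p_{i-2}$ and has $N_C(a)\subseteq\{p_{i-3},\dots,p_{i+1}\}$. In particular $a\ne b$. Let $p_f$ be the first neighbor of $a$ and $p_l$ the last neighbor of $b$. Then $h\cdots p_f\,a\,p_i\,b\,p_l\cdots h$ is a hole on which $p_i$ is an isolated neighbor of the third leaf. This contradicts Lemma~\ref{lem:attach}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $C_0$ be a hole of width at least $8t+56$, and let $c$ be any vertex. Take a shortest path $y_0y_1\cdots y_r=c$ from $C_0$ to $c$, and choose $h\in C_0$ with $\dist(h,y_0)\ge4t+28$. For every $j$,
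\[
\dist(y_j,h)\ge\max\{j,\,4t+28-j\}\ge2t+14 .
\]
Suppose $y_j$ lies on a hole $C$ through $h$, and $y_{j+1}\notin C$. If $y_{j+1}$ has two nonadjacent neighbors on $C$, it lies on $C^{y_{j+1}}$. Otherwise its neighbors form one edge containing $y_j$, and Lemma~\ref{lem:edge} applies, after reversing $C$ if necessary. By induction, $c$ lies on a hole through $h$. By Lemma~\ref{lem:noclaw}, $c$ is not the center of a claw.
\end{proof}

\subsection{Reduction to Primary Interference}

In a network under primary interference, the links are the edges and the sets of simultaneously active links are the matchings.

\begin{Theorem}[Ganesan~\cite{Gan20}]\label{thm:primary}
Let $r\ge1$. Suppose that, for every node of a network under primary interference, the demands in the subgraph induced by the nodes within $r$ hops of it are feasible. Then all demands can be met in time $(2r+3)/(2r+2)$.
\end{Theorem}

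Real demands are covered by continuity, and parallel links by adding their demands.

A \emph{strip} is a graph with two designated cliques, its \emph{ends}, which may overlap or be empty. Take disjoint strips and partition all their ends into classes, called \emph{junctions}, with each empty end in a class by itself. The \emph{composition} is obtained by adding edges so that the union of each junction is a clique.

\begin{Lemma}\label{lem:compose}
Let $G$ be a composition of connected strips of diameter at most $D$. If $r\ge1$ and $d\ge2D+4r+1$, then $T^*(G)\le\frac{2r+3}{2r+2}\,T_d^*(G)$.
\end{Lemma}

\begin{proof}
If both ends $A,B$ of a strip are in one junction, add the missing edges between them to the strip and replace its ends by $A\cup B$ and $\emptyset$. Now every strip is an induced subgraph of $G$. Scale so that $T_d^*(G,\tau)=1$, put $\rho=(2r+3)/(2r+2)$, and fix weights $w\ge0$. By~\eqref{eq:dual}, it suffices to prove $w\cdot\tau\le\rho\,\alpha(G,w)$.

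\emph{Parameters of a strip.} Let $F$ be a strip with ends $A,B$ in junctions $u,v$. For $i,j\in\{0,1\}$, let $f(i,j)$ be the maximum weight of an independent set of $F$ that avoids $A$ if $i=0$ and avoids $B$ if $j=0$. Write
\[
f(i,j)=f(0,0)+pi+qj+\kappa ij .
\]
Since $f$ is nondecreasing, $p$, $q$, $p+\kappa$ and $q+\kappa$ are nonnegative. Let $\ell$ be the distance from $A$ to $B$ in $F$, with $\ell=0$ if an end is empty. Put $s=\lfloor\ell/4\rfloor$. Then
\begin{equation}\label{eq:charge}
c_F:=f(0,0)-|\kappa|s\ge0 .
\end{equation}
To see this, let $L$ be a layer from $A$ in $F$ with index strictly between $0$ and $\ell$. Deleting $L$ lowers each value of $f$ by at most $\alpha(F[L],w)$. It also separates $A$ from $B$, and so makes the coefficient of $ij$ vanish. Hence $|\kappa|\le2\alpha(F[L],w)$. The $\lfloor\ell/2\rfloor$ such layers of odd index are pairwise anticomplete and avoid $A\cup B$, so $f(0,0)\ge\lfloor\ell/2\rfloor|\kappa|/2\ge s|\kappa|$.

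Since $D\le d$, the strip has a random independent set with marginals $\tau$. Let $\xi,\eta$ indicate whether this set meets $A,B$. Their means are $a=\tau(A)$ and $b=\tau(B)$, the total demands of the ends. Over all such random sets, let $\theta$ be the minimum of $\Pr(\xi=\eta=1)$ if $\kappa\ge0$, and its maximum if $\kappa<0$. A random set attaining $\theta$ gives
\begin{equation}\label{eq:strip}
\sum_{x\in F}w(x)\tau(x)\le\mathbb E f(\xi,\eta)=f(0,0)+pa+qb+\kappa\theta .
\end{equation}

\emph{An auxiliary network.} Take a node for each junction, and replace each strip $F$ by a gadget. The gadget is a new path $e_1,e_2,\dots$ from $u$ to $v$, together with pendant links.
\begin{itemize}
\item If $\kappa\ge0$, the path has $2s+1$ links. The odd links have demand $\theta$ and the even links have demand $1-\theta$. There are pendant links at $u$ and $v$, with demands $a-\theta$ and $b-\theta$.
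\item If $\kappa<0$, the path has $2s+2$ links. The odd links have demand $a$, the links $e_2,e_4,\dots,e_{2s}$ have demand $1-a$, and $e_{2s+2}$ has demand $b-\theta$. There is a pendant link at $v$, with demand $\theta$.
\end{itemize}
Give weight $|\kappa|$ to each path link and weight $0$ to each pendant link. Then add $p+\min\{\kappa,0\}$ to each link of the gadget at $u$, and add $q+\min\{\kappa,0\}$ to each link of the gadget at $v$. All weights are nonnegative.

In both cases the weighted demand of the gadget is $|\kappa|s+pa+qb+\kappa\theta$. Put $c=\sum_Fc_F$. By~\eqref{eq:strip}, the total weighted demand $\Omega$ of the network satisfies
\begin{equation}\label{eq:omega}
\Omega\ge w\cdot\tau-c .
\end{equation}

Consider a matching of the network, and let $i,j$ indicate whether it covers $u,v$ by links of the gadget of $F$. It contains at most $s+ij$ path links of this gadget if $\kappa\ge0$, and at most $s+i+j-ij$ if $\kappa<0$. In both cases its weight in the gadget is at most $f(i,j)-c_F$. Each junction is covered by at most one gadget. So independent sets attaining the values $f(i,j)$ in the various strips have an independent union in $G$. The maximum weight $\nu$ of a matching therefore satisfies
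\begin{equation}\label{eq:nu}
\nu\le\alpha(G,w)-c .
\end{equation}

\emph{Local feasibility.} Fix a node $z$ of the network, in the gadget of a strip $F_0$. Let $\mathcal F$ be the set of strips whose gadgets have a link in the ball of radius $r$ about $z$. The gadget of any $F\in\mathcal F$ is reached from that of $F_0$ along complete gadget paths of total length at most $r$. Each of these paths has at least $2s+1\ge(\ell+1)/4$ links, where $s,\ell$ belong to its own strip. Entering that strip and crossing it takes $\ell+1$ steps in $G$. Thus every vertex of $F$ is within distance $2D+4r+1\le d$ of a fixed vertex of $F_0$.

So the union of the strips in $\mathcal F$ has a random independent set with marginals $\tau$. For each of these strips, define $\xi,\eta$ from this set. Choose links of its gadget as follows, using extra randomness to select an event $E$.
\begin{itemize}
\item If $\kappa\ge0$, the definition of $\theta$ allows $E\subseteq\{\xi=\eta=1\}$ of probability $\theta$. Use the odd links on $E$ and the even links off $E$. Use the pendant link at $u$ on $\{\xi=1\}\setminus E$, and the one at $v$ on $\{\eta=1\}\setminus E$.
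\item If $\kappa<0$, the definition of $\theta$ allows $E\subseteq\{\xi=0,\eta=1\}$ of probability $b-\theta$. Use the odd links when $\xi=1$, and $e_2,\dots,e_{2s}$ when $\xi=0$. Use $e_{2s+2}$ on $E$, and the pendant link on $\{\eta=1\}\setminus E$.
\end{itemize}
Each link is used with probability equal to its demand. The gadget covers $u$ exactly when $\xi=1$, and $v$ exactly when $\eta=1$. An independent set of $G$ meets at most one end in each junction, so the chosen links form a matching.

Theorem~\ref{thm:primary} now gives $\Omega\le\rho\nu$. With~\eqref{eq:charge}, \eqref{eq:omega} and~\eqref{eq:nu},
\[
w\cdot\tau\le c+\rho\,(\alpha(G,w)-c)\le\rho\,\alpha(G,w).\qedhere
\]
\end{proof}

The \emph{net} is a triangle with a pendant vertex attached to each of its vertices. A strip is \emph{distance simplicial} if it is connected and all layers from one of its nonempty ends are cliques.

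\begin{Theorem}[Faenza, Oriolo and Stauffer~\cite{FOS}]\label{thm:fos}
A connected claw-free graph has independence number at most $3$, or is net-free, or is a composition of strips each of which is distance simplicial or has independence number at most $3$.
\end{Theorem}

The next fact is known; a proof is included for completeness.

\begin{Lemma}\label{lem:net}
In a claw-free and net-free graph, every layer from a vertex $v$ has independence number at most $2$.
\end{Lemma}

\begin{proof}
Let $x,y,z$ be independent vertices in layer $j$, with $j$ least. Then $j\ge2$. Choose respective neighbors $x',y',z'$ in layer $j-1$. No vertex of layer $j-1$ is adjacent to two of $x,y,z$, since it would be the center of a claw. So $x',y',z'$ are distinct. They are not independent, and they do not form a triangle, which would give a net. Thus $x'$ may be assumed adjacent to $y'$ but not to $z'$. Then $y'$ is not adjacent to $z'$, or it would be the center of a claw. A neighbor $u$ of $x'$ in layer $j-2$ is adjacent to $y'$, or $x'$ would be the center of a claw. Let $u'=z'$ if $j=2$, and let $u'$ be a neighbor of $u$ in layer $j-3$ otherwise. The triangle $ux'y'$ and the vertices $u',x,y$ induce a net.
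\end{proof}

\begin{Proposition}\label{prop:clawfree}
If $G$ is claw-free, $k\ge1$ and $d\ge16k$, then $T^*(G)\le\bigl(1+\frac3{2k}\bigr)T_d^*(G)$.
\end{Proposition}

\begin{proof}
Assume $G$ is connected. Each end of a strip lies in one component, so the components of a strip can be regarded as separate strips. By Theorem~\ref{thm:fos} and Lemma~\ref{lem:net}, $G$ is a composition of connected strips, each having a nonempty clique from which all layers have independence number at most $3$. In the first two cases of Theorem~\ref{thm:fos}, there is just one strip.

Let $X_i$ be the union, over all strips, of these layers with index congruent to $i$ modulo $k+1$. Then $G-X_i$ is a composition of connected strips with independence number at most $3k$, and hence with diameter at most $6k-1$. Apply Lemma~\ref{lem:compose} with $r=k$, and then Lemma~\ref{lem:shift}. The resulting factor is $\frac{k+1}{k}\cdot\frac{2k+3}{2k+2}=1+\frac3{2k}$.
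\end{proof}

\subsection{Performance Analysis}

\begin{Theorem}\label{thm:upper}
If $t\ge1$ and $d\ge24(t+7)$, then $\beta_d(S_{1,t,t})\le1+27/d$. If in addition $m\ge1$ and $k=\lfloor d/(2m)\rfloor-t-1\ge1$, then
\[
\beta_d(mS_{1,t,t})\le(1+1/k)(1+27/d).
\]
\end{Theorem}

\begin{proof}
Let $G$ be an $S_{1,t,t}$-free graph with the fewest vertices for which some demand violates $T^*\le(1+27/d)T_d^*$. By Lemma~\ref{lem:reduce}, it has no clique cutset and no homogeneous set. Put $L=8t+56\le d/3$ and $r=\lfloor d/16\rfloor$. By Theorem~\ref{thm:structure}, either $G$ is claw-free or all its holes have width less than $L$. Proposition~\ref{prop:clawfree} or Lemma~\ref{lem:narrow}, with parameter $r$, bounds $T^*/T_d^*$ by
\[
1+\frac3{2r}\le1+\frac{24}{d-15}\le1+\frac{27}{d}.
\]
This contradiction proves the first assertion.

Now let $G$ be connected and $mS_{1,t,t}$-free. Choose a maximal family of disjoint, pairwise anticomplete induced copies of $S_{1,t,t}$, and let $Z$ be the set of their centers. Then $|Z|<m$, and $Z$ may be assumed nonempty. Delete the $j$th layer from $Z$, where $t+1\le j\le t+k+1$. By maximality, the vertices beyond this layer induce an $S_{1,t,t}$-free graph, to which the first assertion applies. Every other component is covered by fewer than $m$ balls of radius $t+k$. Its vertices are therefore within distance $m(2t+2k+1)\le d$ of each other. Lemma~\ref{lem:shift}, applied to the $k+1$ choices of $j$, completes the proof.
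\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
In case (a), $H$ is an induced subgraph of a path on $2n$ vertices. So every component of an $H$-free graph has diameter less than $2n$.

In case (b), $H$ is an induced subgraph of $mS_{1,t,t}$ for some $m,t$, with $m=1$ if $H$ is connected. Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, note that $H$ contains a claw, so the cycle $C_{2d+3}$ is $H$-free. With all demands equal to $1$, this cycle has $T_d^*=2$ and $T^*=(2d+3)/(d+1)$, as in~\cite{Gan20}.
\end{proof}

\section{Limits of Local Admission Control}\label{sec:lower}

The main example uses small groups of links that can be scheduled in two ways. One way saves time at a node, and the other saves time along an edge. On a tree, the choices can be coordinated by directing all edges away from a root. On a finite cubic graph, a counting argument shows that they cannot.

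\begin{Construction}\label{con:blocks}
Let $F$ be a cubic graph. For each edge $e$ and each endpoint $u$ of $e$, take a path $Q_{u,e}=a\,a'\,b'\,b$, called a \emph{block}. Its \emph{outer} vertices $a,b$ have demand $2$, and its \emph{inner} vertices $a',b'$ have demand $1$. For each edge $e=uv$, join every vertex of $Q_{u,e}$ to every vertex of $Q_{v,e}$; these two blocks are \emph{partners}. For distinct edges $e,e'$ at $u$, join both outer vertices of $Q_{u,e}$ to both outer vertices of $Q_{u,e'}$. Call the resulting conflict graph $G_F$.
\end{Construction}

\begin{Theorem}\label{thm:222}
The graph $G_F$ is $S_{2,2,2}$-free, and $T^*(G_F)\ge36/5$. If $F$ has girth greater than $2d+3$, then $T_d^*(G_F)\le7$. Consequently $\beta_d(S_{2,2,2})\ge36/35$ for every $d$.
\end{Theorem}

\begin{proof}
Suppose $c$ is the center of an induced $S_{2,2,2}$. Let $Q$ be the block of $c$, and let $Q'$ be its partner. Each neighbor of $c$ in $Q$ is adjacent to all of $Q'$, and $Q'$ has independence number $2$. If $c$ were inner, its neighbors would all lie in $Q\cup Q'$, and no three would be independent. So $c$ is outer.

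Its neighborhood then has two parts. One consists of $Q'$ and one vertex of $Q$. The other consists of two outer pairs joined completely to each other. Two of the three neighbors of $c$ in the $S_{2,2,2}$, say $x,y$, lie in the same part. Being nonadjacent, they lie in the same block. Let $x',y'$ be the next vertices on their legs.

If $x,y$ are both outer, they have the same neighbors outside their block. Then $x',y'$ must be its two inner vertices, which are adjacent. If one of them, say $y$, is inner, then their block is $Q'$. Now $y'\in Q\cup Q'$, so $y'$ is adjacent to $x$ or to $c$. Both cases are impossible.

Next consider a schedule of duration $T$ that meets the demands exactly. For a block $Q$, let $p_Q$ be the time during which at least one of its outer vertices is active. Both are active for time $4-p_Q$, and neither inner vertex can be active then. The inner vertices are adjacent and need total time $2$. So $Q$ is active for time at least $6-p_Q$. Let $F$ have $N$ vertices, so that there are $3N$ blocks. The conflicts at the vertices and edges of $F$ give, respectively,
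\[
\sum_Qp_Q\le NT,\qquad\sum_Q(6-p_Q)\le\tfrac32NT .
\]
Adding these gives $18N\le\frac52NT$, that is, $T\ge36/5$.

Finally, a ball of radius $d$ centered in $Q_{z,e}$ lies in the blocks of the edges of the ball of radius $d+1$ about $z$ in $F$. The latter ball induces a tree; root it at $z$. For an edge $e$ from a parent $u$ to a child $v$, use seven unit slots:
\[
\{a,b\},\ \{a,b\},\ \{a'\},\ \{b'\}\ \text{ in }Q_{u,e},\qquad
\{a,b\},\ \{a,b'\},\ \{a',b\}\ \text{ in }Q_{v,e}.
\]
This meets the demands of both blocks. Outer vertices are active in two slots at $u$ and in three slots at $v$. So the root needs $2+2+2$ slots for outer vertices, and every other vertex of the tree needs at most $3+2+2$. Proceed from the root downward. At each vertex, permute the seven slots of each child edge so that the slots needed at that vertex are disjoint. This gives a schedule of duration $7$. Cubic graphs of arbitrarily large girth exist, and the last assertion follows.
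\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose $H$ contains a cycle. There are graphs of girth greater than $\max\{n,2d+1\}$ with arbitrarily small independence ratio~\cite{Erd}. They are $H$-free. With unit demands they have $T_d^*\le2$, while $T^*$ is arbitrarily large.

Suppose $H$ has a vertex of degree at least $4$, or a component with two vertices of degree at least $3$. Bollob\'as~\cite{Bol} proved that there are cubic graphs $F$ of arbitrarily large girth with $\alpha(F)\le6N/13$, where $N=|V(F)|$. Choose the girth greater than $2d+1$, and subdivide every edge $2n$ times. The resulting graph is $H$-free, and its balls of radius $d$ are trees. It has $(3n+1)N$ vertices. Subdividing an edge twice raises the independence number by exactly $1$, so its independence number is at most $(3n/2+6/13)N$. With unit demands,
\[
\frac{T^*}{T_d^*}\ge\frac{3n+1}{3n+12/13}=1+\frac1{39n+12}.
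\]

In the remaining case, every component of $H$ is a path or a subdivided claw. Since (a) and (b) do not apply, some component has three legs of length at least $2$. Whenever $H$ contains an induced $S_{2,2,2}$, the graphs $G_F$ are $H$-free, and Theorem~\ref{thm:222} applies.
\end{proof}

\section{Performance of Scheduling by Local Improvement}\label{sec:sched}

A queue-based scheduler selects, in each slot, an independent set of large weight, the weights being queue lengths. A scheduler that always comes within a factor $\gamma$ of the maximum supports a $1/\gamma$ fraction of the capacity region~\cite{LS}.

Call an independent set $I$ \emph{$d$-optimal} for weights $w\ge0$ if $w(J)\le w(I)$ for every independent set $J$ whose symmetric difference with $I$ lies in a ball of radius $d$. Let $\gamma_d(H)$ be the supremum of $\alpha(G,w)/w(I)$ over $H$-free graphs $G$, weights $w\ne0$ and $d$-optimal sets $I$. Only the quality of such sets is studied here, and not the number of improvements needed to reach one.

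\begin{Theorem}\label{thm:sched}
Let $H$ have $n\ge2$ vertices. If every component of $H$ is a path or a subdivided claw, then $\gamma_d(H)=1+O(1/d)$ as $d\to\infty$, with a constant depending on $H$. Otherwise $\gamma_d(H)\ge1+1/(3n+2)$ for every $d$.
\end{Theorem}

\begin{proof}
In the first case, choose $m,t$ so that $H$ is an induced subgraph of $mS_{t,t,t}$, and let $k=\lfloor d/(8m)\rfloor-t\ge3$. Let $I$ be $d$-optimal and let $J$ have maximum weight. Let $F$ be the bipartite graph induced by $I'=I\setminus J$ and $J'=J\setminus I$.

It suffices to find $X\subseteq J'$ with $w(X)\le2w(J')/k$ such that each component $K$ of $F-X$ lies in a ball of radius $d$. Indeed, the symmetric difference of $I$ and $K$ is independent, so $w(K\cap J')\le w(K\cap I')$. Summing over $K$ gives $w(I)\ge(1-2/k)w(J)$.

Choose a maximal family of disjoint, pairwise anticomplete induced copies of $S_{t,t,t}$ in $F$. There are fewer than $m$. From each, choose a vertex of $J'$ within distance $1$ of its center, and let $Z$ be the set of chosen vertices. The even layers from $Z$ in $F$ lie in $J'$. Put into $X$ the lightest of the $k$ even layers with index in $[t+2,t+2k+1]$. A component formed by earlier layers is covered by fewer than $m$ balls of radius $t+2k$. Its vertices are thus within distance $m(2t+4k+1)\le d$ of each other. Every other component $F'$ is $S_{t,t,t}$-free, by maximality.

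In each such $F'$ that meets $J'$, take the layers from a root in $J'$. Divide the even layers into $k$ classes by their index modulo $2k$, and add the lightest class to $X$. Now $w(X)\le2w(J')/k$. A remaining component $K$ of $F'$ lies in layers $a,\dots,a+2k-2$ for some $a$. Put $\lambda=2k+t$, and suppose two vertices of $K$ are at distance at least $4\lambda$ in $F'$. Since $K$ is connected, it contains three vertices at pairwise distance at least $2\lambda$. In particular $a>t$.

From these three vertices, follow shortest paths toward the root as far as layer $a-t$. The paths have lengths between $t$ and $\lambda-2$, so they are disjoint and pairwise anticomplete. Together with the layers before $a-t$, they induce a connected triangle-free graph in which they are pendant paths. In this graph, take a shortest path $P$ between two of the three tips. Take also a shortest path from the third tip to a vertex $x$ with a neighbor on $P$. If $x$ has several neighbors on $P$, the first and last are nonadjacent; delete the vertices between them. The result is an induced subdivided claw whose legs have length at least $t$, a contradiction. So the vertices of $K$ are within distance $4\lambda\le d$ of each other, as required.

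In the second case, take a cubic graph with $N$ vertices and girth greater than $2d+1$, and subdivide every edge $2n+1$ times. The result is bipartite and $H$-free. Give all vertices weight $1$, and let $I$ be the side containing the original vertices. Each vertex of the other side has exactly two neighbors, both in $I$. An exchange within a ball of radius $d$ takes place in a tree, so adding $r\ge1$ vertices to $I$ forces the removal of at least $r+1$. Hence $I$ is $d$-optimal. It has $(3n+2)N/2$ vertices, while the other side has $(3n+3)N/2$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For conflict graphs with one forbidden induced subgraph $H$, distance-$d$ admission control was shown to approach centralized performance exactly when every component of $H$ is a path or some $S_{1,j,k}$. In terms of the induced star number, a bound of $2$ guarantees convergence and a bound of $3$ does not. For scheduling by local improvement, all subdivided claws may be allowed as components. The two problems separate at $S_{2,2,2}$, where each neighborhood may have a good schedule although no global schedule is equally short.

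Several questions remain. The constants in Theorem~\ref{thm:main} have not been optimized. For the forests in part (c), it is not decided here whether $\beta_d(H)$ is always finite for large $d$. The classification also does not cover several simultaneously forbidden patterns, or hypergraph models of cumulative interference. Finally, the admission rule lets each link solve a fractional coloring problem in its ball, and it would be useful to obtain the same guarantees with polynomial local computation.

\end{document}
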